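# Ladder: Minimax-Optimal Federated Learning with Multi-Width Correction in Heterogeneous Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over edge networks, weak clients train narrow versions of the global model. The convergence theorem for Heroes, like other sub-model analyses, gives an $H^{-1/2}$ rate over $H$ rounds plus a floor proportional to the average reduction error. We determine the best possible guarantee when a sampled client's capability is independent of its data. We propose Ladder, in which wide clients correct the gradients of narrow ones on a hierarchy of time scales. Its bound needs no bounded gradients, speeds up linearly in the number of participants, and has no floor if any positive fraction of clients can afford the full width. We also prove a lower bound for all algorithms. For every distribution of widths, the two bounds agree up to an absolute constant whenever the error is below the level of data heterogeneity.

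**Index Terms:** Federated Learning, Heterogeneity, Model Width, Minimax Rate.

## I. Introduction

Edge devices differ widely in memory and computing power, so many FL systems give each client a model of a width it can afford. HeteroFL [2] obtains these models by pruning, and Flanc [3] composes them from a shared basis and coefficients. Heroes, by Yan et al. [1], assigns coefficient blocks and local update frequencies adaptively. For $L$-smooth losses, noise variance $\sigma^2$, gradient bound $G$, initial gap $\Delta$ and learning rate $\eta\le 1/(6L\tau)$, its Theorem 1 states

$$
\frac1H\sum_{h=0}^{H-1}\mathbb E\|\nabla F(x^h)\|^2\le \frac{4\Delta}{H\eta\tau}+6L^2\bar\alpha+\frac{L\eta\tau}{3}(G^2+18\sigma^2). \tag{1}
$$

Here $\tau$ is the local update frequency and $\bar\alpha$ is the average squared reduction error.

This bound leaves two questions open. Firstly, a few powerful clients barely change $\bar\alpha$, so (1) does not show what they can contribute. Secondly, discarding the weak clients removes the floor but wastes most of the participants, and (1) does not show what is lost.

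We answer both questions with a new aggregation rule, called Ladder. We weaken the bounded-gradient assumption of [1] and add one assumption, that capability is independent of data. Our contributions are as follows.

- We prove a convergence bound in terms of the whole width distribution (Theorem 1). Up to a constant it is never worse than (1), and it tends to zero.
- We prove a matching lower bound, with no logarithmic gap (Theorem 2). It allows arbitrary local computation and messages, and every client's loss in it is $L$-smooth.
- The rate identifies the value of each width. Narrow clients can remove most of the cost of data heterogeneity. In the worst case they cannot reduce the cost of gradient noise at accuracies below their reduction error.

## II. Background and Motivation

### A. Federated Learning with Heterogeneous Widths

The global loss is $F=\frac1N\sum_{n=1}^NF_n$ on $\mathbb R^d$, with $F(x^0)-\inf F\le\Delta$. For each width $p\in\{1,\dots,P\}$, a map $\mathcal R_p$ produces the reduced model, and

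$$
\|x-\mathcal R_p(x)\|^2\le\alpha_p,\qquad \alpha_1\ge\dots\ge\alpha_P=0. \tag{2}
$$

These maps need not be continuous. As in the analysis of [1], a reduced model is treated as a point of $\mathbb R^d$ at which the client obtains a stochastic gradient. Our upper bound uses (2) only at the iterates.

In each of $H$ rounds, the parameter server (PS) draws $K$ clients uniformly at random. We call each draw a *visit*, and visits are independent. The *capability* of a visit is the largest width it can afford. It is at least $p$ with probability $\pi_p$, where $1=\pi_1\ge\dots\ge\pi_P>0$. A visit may compute $\tau\ge4$ stochastic gradients, at any widths up to its capability. The expected number of visits that can afford width $p$ is

$$M_p=\pi_pKH.$$

Throughout, $c$ and $C$ denote positive absolute constants.

### B. Limitation of Direct Aggregation

Direct aggregation has a floor even with identical data. Let every loss be $\frac L6[(y-w)^2+(w-\beta)^2]$. Suppose a fraction $\pi$ of the participants train both coordinates, while the others set $w=0$ and train only $y$. With one exact local step, block-wise averaging has the fixed point $w=\beta/(2-\pi)$, $y=\pi w$. At that point $\|\nabla F\|\ge L\beta(1-\pi)/6$.

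Removing the floor therefore requires a different rule. A wide client can evaluate both a wide and a narrow model, and so it can measure the bias of the narrow one. This difference is small, so a few wide clients suffice to estimate it. It can also be reused while the model moves little.

## III. Proposed Framework

Ladder uses a target width $p$ and positive integers $J,R$ with $2JR\le H$. A *stage* consists of $R$ rounds, hence $B=KR$ visits. We require $\pi_pB\ge A$, where $A\ge1$ is an absolute constant fixed in Section IV.

Stages are numbered $-J+1,\dots,J-1$. We set $x^j=x^0$ for $j\le0$, and the PS computes $x^{j+1}$ at the end of stage $j\ge0$. Each stage has three phases.

**1) Level and Width Assignment.** For $\ell\ge0$, define

$$
\theta_\ell=\frac{A2^\ell}{B},\qquad \gamma_\ell=\frac{\theta_\ell}{4}+\frac{\pi_p2^{-\ell/2}}{8}.
$$

Let $p_\ell$ be the largest $r\le p$ with $\pi_r\ge\theta_\ell$, or $0$ if there is none. In particular, $p_0=p$. The *levels* are the indices $\ell$ with $\theta_\ell\le1$, and each satisfies

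$$
\gamma_0+\dots+\gamma_\ell\le\max\{\theta_\ell,\pi_p\}\le\pi_{p_\ell}. \tag{3}
$$

For a visit of capability $r$, the PS draws $\omega$ uniformly from $(\pi_{r+1},\pi_r]$, with $\pi_{P+1}=0$. Thus $\omega$ is uniform on $(0,1]$. Consecutive intervals of lengths $\gamma_0,\gamma_1,\dots$, starting at $0$, determine the level of the visit. A visit outside these intervals is idle. By (3), a level-$\ell$ visit can afford width $p_\ell$.

**2) Local Computation.** A client's *report* $Y_r(x)$ is the mean of $\lfloor\tau/4\rfloor$ stochastic gradients at $\mathcal R_r(x)$. We instead set $Y_r=0$ if $r=0$, or if $r<p$ and $L^2\alpha_r>\zeta^2$, where $\zeta$ is the heterogeneity bound of Assumption 3 below.

Write $j_\ell=2^\ell\lfloor j/2^\ell\rfloor$. For a sequence $\phi$, let $X_0\phi(j)=\phi(j)$. For $\ell\ge1$, let $X_\ell\phi(j)$ be the value at $j$ of the affine function that agrees with $\phi$ at $j_\ell-2^\ell$ and $j_\ell-2^{\ell+1}$. Its two coefficients have absolute value at most $3$. The level-$\ell$ correction is

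$$
d_\ell(j)=X_\ell\big[Y_{p_\ell}(x^{\cdot})\big](j)-X_{\ell+1}\big[Y_{p_{\ell+1}}(x^{\cdot})\big](j). \tag{4}
$$

We call the models appearing in (4) its *anchors*. There are at most four, and they depend on $j$ only through $j_\ell$. If the same model and width occur twice, the client uses the same report.

The *window* $\mathcal W_\ell(j)$ consists of the $m_\ell=\min\{2^\ell,J\}$ stages ending with stage $j_\ell$. Each level-$\ell$ visit in it uploads the reports needed in (4). All anchors are known when the window starts. Distinct windows of one level are disjoint, so no visit computes more than $\tau$ gradients.

**3) Global Aggregation.** Let $b_\ell=\gamma_\ell Bm_\ell$ be the expected number of level-$\ell$ visits in a window. The PS sets

$$
g^j=\sum_\ell\frac1{b_\ell}\sum_{\substack{\text{level-}\ell\text{ visits}\\ \text{in }\mathcal W_\ell(j)}}d_\ell(j),\qquad x^{j+1}=x^j-\frac{g^j}{2L}. \tag{5}
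$$

The output is drawn uniformly from $x^0,\dots,x^{J-1}$.

## IV. Convergence Analysis

We use four assumptions.

**Assumption 1 (Smoothness).** Every $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3 (Bounded Heterogeneity).** For all $x$, $\frac1N\sum_n\|\nabla F_n(x)-\nabla F(x)\|^2\le\zeta^2$.

**Assumption 4 (Independent Capability).** The capability of a visit is independent of its local data.

The bounded-gradient assumption of [1] implies Assumption 3 with $\zeta=G$. Assumption 4 holds if resources fluctuate independently of who is sampled. It also holds if all hardware classes have the same distribution of local datasets.

Put $e_0=\zeta^2$ and $e_r=\min\{L^2\alpha_r,\zeta^2\}$. Then $\delta_r=e_{r-1}-e_r\ge0$ measures the error removed by moving up to width $r$. Define

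$$
V_p=\sum_{r=1}^p\frac{\delta_r}{M_r},\qquad W_p=\sum_{r=1}^p\frac{\delta_r}{M_r^2},
$$

$$
U_p=\frac{L\Delta}{M_p}+\sqrt{\frac{L\Delta\sigma^2}{\tau M_p}}+(L\Delta)^{2/3}W_p^{1/3}+V_p, \tag{6}
$$

$$
\boxed{\ \mathcal E=\frac{L\Delta}{H}+\min_{1\le p\le P}\big\{L^2\alpha_p+U_p\big\}.\ } \tag{7}
$$

Three lemmas lead to the rate (7). Let $D_\ell(j)=\mathbb E\|d_\ell(j)\|^2$, where the client and its samples are drawn independently of the run. All second moments below are finite, by induction on $j$.

**Lemma 1.** For $0\le j<J$,

$$\mathbb E\|g^j-\nabla F(\mathcal R_p(x^j))\|^2\le\sum_\ell D_\ell(j)/b_\ell .$$

*Proof.* Order the visits in time, and let $Z_v$ be the contribution of visit $v$ to $g^j$. Let $\mu_\ell$ be the mean of (4) over a fresh client and its samples, with the anchors fixed. The anchors are known before their window starts, so Assumption 4 gives

$$\mathbb E[Z_v\mid\text{earlier visits}]=\sum_{\ell:\,v\in\mathcal W_\ell(j)}\gamma_\ell\mu_\ell/b_\ell .$$

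A level-$\ell$ window contains $b_\ell/\gamma_\ell$ visits in total. Hence these conditional means add up to $\sum_\ell\mu_\ell$. This sum telescopes to $\nabla F(\mathcal R_p(x^j))$, because $p_0=p$ and the last level subtracts $Y_0=0$.

The error is thus a sum of martingale differences, with second moment at most $\sum_v\mathbb E\|Z_v\|^2$. Each visit has at most one level, so this sum equals $\sum_\ell D_\ell(j)/b_\ell$. ∎

The next lemma is a discrete square-function estimate in the spirit of Dorronsoro [15]. It shows that, with affine extrapolation, the movement of the model is charged only once across all levels.

**Lemma 2.** Let $\phi$ map $\mathbb Z$ into a Hilbert space and have finitely many nonzero increments. Then

$$
\sum_{\ell\ge0}4^{-\ell}\sum_j\|(X_\ell-X_{\ell+1})\phi(j)\|^2\le C\sum_j\|\phi(j+1)-\phi(j)\|^2 .
$$

*Proof.* For a dyadic interval $I=[k2^\ell,(k+1)2^\ell)$, let $s_I$ be the mean increment of $\phi$ on $I$. Let $I^+$ be its right neighbor and $\hat I$ its parent. Put

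$$
a_\ell^2=2^\ell\sum_{|I|=2^\ell}\|s_I-s_{I^+}\|^2,\qquad h_\ell^2=2^\ell\sum_{|I|=2^\ell}\|s_I-s_{\hat I}\|^2 .
$$

By orthogonality, $\sum_\ell h_\ell^2\le\sum_j\|\phi(j+1)-\phi(j)\|^2$.

Compare $s_I$ with $s_{I^+}$ through their parents. The parents either coincide or are neighbors, and each neighboring pair of parents arises once. Hence $a_\ell\le2h_\ell+2^{-1/2}a_{\ell+1}$. Also $a_\ell^2=O(2^{-\ell})$ as $\ell\to\infty$, so $\sum a_\ell^2$ is finite. Minkowski's inequality now gives $\sum a_\ell^2\le49\sum h_\ell^2$.

Next, $(X_\ell-X_{\ell+1})\phi(j)$ combines the six values $\phi(j_\ell-i2^\ell)$, $0\le i\le5$, with bounded coefficients. It vanishes on affine sequences. Its norm is therefore at most $C$ times the sum of the norms of the four second differences of these values. Each second difference has the form $2^\ell(s_{I^+}-s_I)$ and is used by at most $4\cdot2^\ell$ indices $j$. So level $\ell$ contributes at most $Ca_\ell^2$. ∎

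**Lemma 3.** Let $S=\sum_{j=0}^{J-1}\mathbb E\|\nabla F(x^j)\|^2$, $Q=\sum_{j=0}^{J-1}\mathbb E\|g^j\|^2$, and

$$
\Xi=L^2\alpha_p+\frac{\sigma^2}{\tau\pi_pB}+\sum_{r=1}^p\delta_r\Big(\frac1{\pi_r^2B^2}+\frac1{\pi_rBJ}\Big).
$$

With $C$ independent of $A$,

$$\sum_{j=0}^{J-1}\mathbb E\|g^j-\nabla F(x^j)\|^2\le\frac CA(S+Q)+CAJ\,\Xi .$$

*Proof.* For $0\le r\le p$ and a fresh client $n$,

$$
\mathbb E\|Y_r(x)-\nabla F_n(x)\|^2\le L^2\alpha_p+\frac{8\sigma^2}{\tau}+\sum_{r<i\le p}\delta_i+\|\nabla F(x)\|^2 .
$$

This follows from Assumptions 1–2 for a computed report, and from Assumption 3 for a zero report.

Let $\phi(j)=(\nabla F_n(x^j))_{n\le N}$, with the root-mean-square norm over $n$, and extend it as a constant after $j=J-1$. By (4),

$$
D_\ell(j)\le C\Big[\mathbb E\|(X_\ell-X_{\ell+1})\phi(j)\|^2+\Big(L^2\alpha_p+\frac{\sigma^2}\tau\Big)+\sum_{p_{\ell+1}<r\le p}\delta_r+\sum_{\text{anchors }x}\mathbb E\|\nabla F(x)\|^2\Big].
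$$

We divide by $b_\ell$ and sum each of the four terms over $\ell$ and $j$, using $b_\ell\ge A2^\ell m_\ell/4$.

*Movement.* If $2^\ell>J$, all anchors equal $x^0$ and the first term vanishes. Otherwise $b_\ell\ge A4^\ell/4$. Since $\|\phi(j+1)-\phi(j)\|\le\|g^j\|/2$, Lemma 2 bounds the total by $CQ/A$.

*Noise and target error.* If $2^\ell\le J$, then $b_\ell\ge\pi_pB2^{\ell/2}/8$. If $2^\ell>J$ and $p_{\ell+1}=p$, then $d_\ell=0$ and the level can be omitted. For the remaining levels, $\theta_\ell>\pi_p/2$ and $b_\ell\ge\theta_\ell B/4$. Thus $\sum1/b_\ell\le C/(\pi_pB)$ over the levels that matter. As $\pi_pB\ge1$, the total is at most $CJ\Xi$.

*Width increments.* The quantity $\delta_r$ appears only if $\theta_{\ell+1}>\pi_r$, that is, if $2^\ell>\pi_rB/(2A)$. We have $1/b_\ell\le\frac4A(4^{-\ell}+2^{-\ell}/J)$. So for each $j$, the coefficient of $\delta_r$ is at most $CA/(\pi_rB)^2+C/(\pi_rBJ)$.

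*Anchor gradients.* Each iterate, including $x^0$, is an anchor of $d_\ell(j)$ for at most $Cm_\ell$ indices $j\in[0,J)$. The total is at most $\sum_\ell CS/(A2^\ell)\le CS/A$.

The claim follows from Lemma 1 and $\|\nabla F(\mathcal R_p(x))-\nabla F(x)\|^2\le L^2\alpha_p$. ∎

**Theorem 1.** Under Assumptions 1–4, for a sufficiently large absolute constant $A$, Ladder satisfies

$$
\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla F(x^j)\|^2\le\frac{8L\Delta}{J}+C\,\Xi . \tag{8}
$$

With the parameters chosen below, its output after at most $H$ rounds satisfies

$$\mathbb E\|\nabla F(x^{\rm out})\|^2\le C\min\{L\Delta,\mathcal E\}.$$

*Proof.* Smoothness and (5) give

$$
4L\big(F(x^{j+1})-F(x^j)\big)\le-\|\nabla F(x^j)\|^2-\tfrac12\|g^j\|^2+\|g^j-\nabla F(x^j)\|^2 .
$$

Summing and applying Lemma 3, we get

$$S+\tfrac12Q\le4L\Delta+\tfrac CA(S+Q)+CAJ\,\Xi .$$

Fixing $A\ge2C$ proves (8).

Now let $p$ attain the minimum in (7), and put

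$$
J_*=\min\Big\{\frac H2,\ \frac{M_p}{4A},\ \frac{\sqrt{L\Delta\tau M_p}}{\sigma},\ \Big(\frac{L\Delta}{W_p}\Big)^{1/3}\Big\},
$$

where division by zero gives $\infty$. Then $L\Delta/J_*\le C\mathcal E$. If $J_*<1$ or $\mathcal E>L\Delta$, we output $x^0$, which satisfies $\|\nabla F(x^0)\|^2\le2L\Delta$.

Otherwise take $J=\lfloor J_*\rfloor$ and $R=\lfloor H/(2J)\rfloor$. Then $\pi_rB\ge M_r/(4J)$ for all $r$, and in particular $\pi_pB\ge A$. The right side of (8) is at most

$$
C\Big(\frac{L\Delta}J+L^2\alpha_p+\frac{\sigma^2J}{\tau M_p}+J^2W_p+V_p\Big)\le C\mathcal E .\qquad∎
$$

In (7), $L^2\alpha_p$ decreases with the target width while $U_p$ increases. Short runs therefore favor a narrow target, and long runs favor the full model. Since $\alpha_P=0$, the bound tends to zero as $H\to\infty$.

## V. Problem Formulation and Lower Bound

### A. Problem Formulation

We now allow any randomized algorithm in the model of Section II-A. The PS may see identities and capabilities and may send arbitrary messages. Each visit chooses its $\tau$ query points and widths adaptively and returns everything it observed. The output may be any point, and its *risk* is $\mathbb E\|\nabla F(x^{\rm out})\|^2$.

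**Theorem 2.** Fix any $L,\Delta,\zeta>0$, $\sigma\ge0$, and any $H,K,\tau$ and $(\alpha_p,\pi_p)_{p\le P}$ as in Section II-A. For sufficiently large $N$ and $d$, every algorithm has risk at least

$$c\min\{\zeta^2,L\Delta,\mathcal E\}$$

on some instance with initial gap at most $\Delta$ that satisfies (2) and Assumptions 1–4.

Consequently, whenever $\min\{L\Delta,\mathcal E\}\le\zeta^2$, the minimax risk over all $N$ and $d$ is $\Theta(\min\{L\Delta,\mathcal E\})$.

### B. Preliminaries for the Lower Bound

We build a chain of hidden directions, following [16], [17]. Each client reveals only a weak signal about the next direction, as in [18]. In our construction, deleting one coordinate removes this signal altogether.

Let $q\ge q_0:=2\cdot64^2$, $N\ge q$, $T\ge1$, and let $D$ be large. Independently for each $i\le T$, draw a uniformly random orthonormal frame $u_i,z_{1,i},\dots,z_{N,i}$ in $\mathbb R^D$. Set

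$$
v_{n,i}=u_i+\sqrt q\Big(z_{n,i}-\frac1N\sum_{n'}z_{n',i}\Big).
$$

These vectors average to $u_i$ over $n$.

The variables are $y_1,\dots,y_T\in\mathbb R^D$ and $w\in\mathbb R$, and the initial point is $y=0$, $w=1$. Write

$$\rho(y)=y/\sqrt{1+\|y\|^2},\qquad a_i=\langle\rho(y_i),u_i\rangle,\qquad a_0=1 .$$

Fix a smooth $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[1/2,3/2]$ and equals $1$ on $[3/4,5/4]$. Put $\psi(a)=\Gamma(16a-1)$ and $C_1=4(1+\|\chi'\|_\infty)$. Define

$$
\Sigma_i=\sum_{j\ge i}\Gamma(32a_j-1),\qquad h_i=\psi(a_{i-1})\big(1-\Gamma(\Sigma_i)\big),
$$

$$
f_n=\frac{C_1}2(w-1)^2+\sum_{i=1}^T\Big[\frac{\|y_i\|^2}2-\psi(a_{i-1})(2+a_i)+h_i\big(a_i-\chi(w)\langle\rho(y_i),v_{n,i}\rangle\big)\Big]. \tag{9}
$$

Let $f$ be the average of the $f_n$. In $f$, the last term of (9) becomes $(1-\chi(w))h_ia_i$.

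**Lemma 4.** For an absolute constant $C_0$,

$$\|\nabla^2f\|\le C_0,\qquad\|\nabla^2f_n\|\le C_0\sqrt q,\qquad\|\nabla f_n-\nabla f\|\le C_0\sqrt q .$$

The initial gap of $f$ is at most $C_0T$. Moreover, $\|\nabla f\|\ge1/4$ wherever $a_T<1/8$.

*Proof.* The map $\rho$ and its first two derivatives are bounded independently of $D$. So the terms of (9) without $h_i$ have a block-tridiagonal Hessian with bounded blocks.

Since $\Gamma\ge0$, we have $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$, and hence $\|\nabla\Sigma_i\|^2\le C\Sigma_i$. The Hessian of $\Sigma_i$ is block diagonal and bounded. As $h_i=0$ when $\Sigma_i\ge1$, the first two derivatives of $h_i$ are bounded. They vanish wherever $h_i$ does.

If $h_i\ne0$, then $a_j<1/16$ for all $j\ge i$, so $h_j=0$ for all $j>i$. Thus at most one $h_i$ is nonzero at any point. Together with $\|v_{n,i}\|\le1+\sqrt q$, this proves the derivative bounds. The gap bound holds because $f\ge-3T-1$ and the initial value is $-2$.

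If $|w-1|\ge1/4$, then $|\partial_wf|\ge C_1/4-\|\chi'\|_\infty=1$. Otherwise $\chi(w)=1$. Take the first $i$ with $a_i<1/8$, and write $a=a_i$, $\rho=\rho(y_i)$ and $t=\sqrt{1+\|y_i\|^2}$. Then

$$\nabla_{y_i}f=y_i-\frac\kappa t(u_i-a\rho)\quad\text{for some }\kappa\ge1,$$

because $\psi(a_{i-1})=1$ and $\psi'\ge0$. Since $1-a^2-a/t^2\ge0$ for $-1<a<1/8$,

$$
\langle\nabla_{y_i}f,\rho-u_i\rangle=t(1-a)-\frac1t+\frac\kappa t\Big(1-a^2-\frac a{t^2}\Big)\ge t(1-a)-\frac{a^2+a/t^2}{t}\ge\frac12 .
$$

Finally, $\|\rho-u_i\|\le2$. ∎

Call a query *blind* if its coordinate $w$ is replaced by $0$ whenever $|w|\le2$. Then $\chi$ vanishes near the evaluated point. Put $k=\lfloor q/q_0\rfloor$.

**Lemma 5.** Consider a fixed number of adaptive gradient queries to the $f_n$. They are divided into at most $T$ consecutive epochs. Each epoch is divided into threads, which share their replies only when the epoch ends. This division, the index $n$ of each query, and the set of blind queries are fixed in advance.

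Suppose the non-blind queries of each thread involve at most $k$ indices. Then, with probability tending to $1$ as $D\to\infty$, uniformly over algorithms, every query in epoch $i$ has $a_j<1/32$ for all $j\ge i$.

*Proof.* Suppose $a_j<1/32$ for all $j\ge i$. Near such a point, $h_i=\psi(a_{i-1})$, so the two occurrences of $a_i$ in the $i$-th summand of (9) cancel. Also $\psi(a_j)$ and $\Gamma(32a_j-1)$ vanish for $j\ge i$. Thus (9) reduces to a formula that involves only the frames before $i$ and $\chi(w)v_{n,i}$.

Consider a modified run that uses this reduced formula throughout epoch $i$, for every $i$. There, each query of epoch $i$ is a function of the earlier frames, independent randomness, and at most $k$ prescribed vectors $v_{n,i}$.

For a combination $v=\sum c_nv_{n,i}$ of these vectors, $\langle v,u_i\rangle=\sum c_n$. Since $N\ge2k$,

$$
\|v\|^2\ge q\Big(\sum c_n^2-\frac{(\sum c_n)^2}N\Big)\ge\frac q{2k}\Big(\sum c_n\Big)^2 .
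$$

So the projection of $u_i$ onto their span has norm at most $\sqrt{2k/q}\le1/64$. Conditionally on these vectors, the rest of $u_i$ is uniformly oriented in the orthogonal complement. The later $u_j$ are uniform unit vectors.

Chebyshev's inequality gives $\Pr(a_j\ge1/32)\le64^2/(D-k)$ for each $j\ge i$. A union bound proves the claim for the modified run. On that event, the two runs coincide, by induction over the queries. ∎

### C. Proof of Theorem 2

We bound the risk averaged over the frames, which suffices. We condition on the sampled visits and data indices, and treat the output as one last blind query.

**Components.** Given a width $r$, a budget $\delta>0$ and $q\ge q_0$, put

$$\lambda=\frac{\sqrt\delta}{2L},\qquad F_n(x)=\frac{L\lambda^2}{C_0\sqrt q}\,f_n(x/\lambda),$$

with exact gradients. Every reduction to a width below $r$ deletes the last coordinate when its absolute value is at most $2\lambda$, and changes nothing else. By Lemma 4, the losses are $L$-smooth and their squared heterogeneity is at most $\delta$. The squared reduction error is at most $\delta/L^2$.

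Visits of capability below $r$ make only blind queries. With probability at least $3/4$, there are at most $4M_r$ other visits. Process all visits sequentially in one thread, which only strengthens the algorithm, and end an epoch after every $k$ visits of capability at least $r$. With $T=\lfloor4M_r/k\rfloor+1$ and $D$ large, Lemmas 4 and 5 give

$$
\text{risk}\ge\frac{c\,\delta}{q},\qquad\text{gap}\le\frac{\delta}{L\sqrt q}\Big(1+\frac{8q_0M_r}{q}\Big). \tag{10}
$$

We may also add components on disjoint coordinates, with independent frames. Lemma 5 applies to each one, with the others treated as independent randomness. Smoothness is preserved, and the risks and gaps add.

In particular, one component of budget $\delta_r$ for each $r\le p$ with $\delta_r>0$ is admissible. The squared heterogeneity is at most $\sum_r\delta_r\le\zeta^2$. The squared reduction error at width $r'$ is at most $\sum_{r>r'}\delta_r/L^2\le\alpha_{r'}$.

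**The communication term.** Use one component with $r=1$ and $q=q_0$. This time, let each round be an epoch and each visit a thread, and take $T=H+1$. The budget $\delta=c\min\{\zeta^2,L\Delta/H\}$ keeps the gap below $\Delta$. It gives risk at least $c\min\{\zeta^2,L\Delta/H\}$.

**The width terms.** Let $\mathcal E'=\mathcal E-L\Delta/H$, and let $p$ be the least width with $L^2\alpha_p\le\mathcal E'/2$. Then $U_p\ge\mathcal E'/2$ and $e_{p-1}\ge\min\{\zeta^2,\mathcal E'/2\}$. So it remains to prove

$$\text{risk}\ge c\min\{e_{p-1},L\Delta,U_p\}. \tag{11}$$

We distinguish cases by the largest of the four terms in (6). Below, $c'$ is a sufficiently small absolute constant.

*Case 1: the first term is largest, or $M_p<1$.* Use one component with $r=p$, $q=q_0$ and

$$\delta=c'\min\{e_{p-1},L\Delta,L\Delta/M_p\}.$$

It is admissible because $\delta\le e_{p-1}$. By (10), the gap is at most $\Delta$ and (11) holds. From now on, $M_p\ge1$.

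*Case 2: the second term is largest.* Comparison with the first term shows that the second is at most $\sigma^2/\tau$. Take $r=p$,

$$\delta=c'\min\Big\{e_{p-1},L\Delta,\sqrt{L\Delta\sigma^2/(\tau M_p)}\Big\},\qquad q=\sigma^2/\delta\ge q_0 .$$

Give all clients the same loss $(L\lambda^2/C_0)f(x/\lambda)$, which is $L$-smooth. A stochastic gradient is $(L\lambda/C_0)\nabla f_n(x/\lambda)$ for a fresh uniform index $n$. It is unbiased, with variance at most $\delta q=\sigma^2$.

End an epoch after every $k$ non-blind queries, and take $T=\lfloor4\tau M_p/k\rfloor+1$. The gap is at most

$$\frac\delta L\Big(1+\frac{8q_0\tau M_p\delta}{\sigma^2}\Big)\le\Delta .$$

Lemmas 4 and 5 give risk at least $c\delta$, which is (11).

*Case 3: the third term is largest.* Put $\mu=c'(L\Delta/W_p)^{1/3}$. Comparison with the first and fourth terms gives $\mu\le c'M_p$ and $\mu V_p\le c'L\Delta$. For each $r\le p$, use a component with budget $\delta_r$ and $q_r=(M_r/\mu)^2\ge q_0$. Summing (10),

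$$
\text{gap}\le\frac{\mu V_p+8q_0\mu^3W_p}{L}\le\Delta,\qquad\text{risk}\ge c\mu^2W_p\ge c(L\Delta)^{2/3}W_p^{1/3}.
$$

*Case 4: the fourth term is largest.* Take a single frame and replace (9) by

$$
\tilde f_n=\frac{C_1}2(w-1)^2+\frac{\|y\|^2}2-\frac{\chi(w)}{\sqrt q}\langle\rho(y),v_n\rangle .
$$

After enlarging $C_0$, the Hessians and the heterogeneity are bounded by $C_0$. The average $\tilde f$ has initial gap at most $1/(2q)$.

Suppose the non-blind queries involve at most $k$ indices. The projection argument of Lemma 5 shows that the output has $|\langle y,u\rangle|\le\|y\|/32$ with probability tending to $1$. At such a point, $\|\nabla\tilde f\|\ge1/(4\sqrt q)$. To see this, write $t=\sqrt{1+\|y\|^2}$ and $a=\langle\rho(y),u\rangle$.

- If $|w-1|\ge1/4$, then $|\partial_w\tilde f|\ge1$.
- Otherwise $\nabla_y\tilde f=y-(u-a\rho(y))/(t\sqrt q)$. For $t\ge2$, its norm exceeds $1$. For $t<2$, its component orthogonal to $y$ has norm at least $1/(4\sqrt q)$.

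For each $r\le p$, use the component $(L\lambda^2/C_0)\tilde f_n(x/\lambda)$, with budget $\delta_r$ and

$$q_r=8q_0M_r\max\{1,V_p/(L\Delta)\}.$$

This sum is admissible as before, and $\lfloor q_r/q_0\rfloor\ge4M_r$. The gap is at most $\sum_r\delta_r/(Lq_r)\le\Delta$. The risk is at least $c\sum_r\delta_r/q_r\ge c\min\{V_p,L\Delta\}$.

This proves (11). Taking the harder of this instance and the communication instance completes the proof. ∎

## VI. Performance Comparison

The comparisons in this section are analytical.

**1) Comparison with Heroes.** For every admissible $\eta$, the right side of (1) is at least

$$c\Big(L^2\bar\alpha+\frac{L\Delta}H+\sqrt{\frac{L\Delta(G^2+\sigma^2)}H}\Big). \tag{12}$$

When each client trains at its capability, the error bounds (2) average to $\bar\alpha=\sum_r(\pi_r-\pi_{r+1})\alpha_r$. Let $p$ be the largest width with $\pi_p\ge1/2$, so that $\alpha_p\le2\bar\alpha$. With $\zeta=G$, this choice alone gives

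$$
\mathcal E\le C\Big(L^2\bar\alpha+\frac{L\Delta}H+\sqrt{\frac{L\Delta\sigma^2}{\tau KH}}+\Big(\frac{L\Delta G}{KH}\Big)^{2/3}+\frac{G^2}{KH}\Big).
$$

By Young's inequality and $\min\{a,b\}\le\sqrt{ab}$, the quantity $\min\{L\Delta,\mathcal E\}$ is at most a constant times (12). Theorem 1 thus divides the noise variance by $\tau K$ and improves the heterogeneity term from $H^{-1/2}$ to $(KH)^{-2/3}$. Optimizing over $p$ also removes the floor.

**2) Value of Weak Clients.** Take two widths, with $\alpha_1=\beta^2$, $\pi_2=\pi$, $L\beta\le\zeta$ and $\sigma=0$. For large $H$, the minimax risk has order

$$\Big(\frac{L\Delta\,(\zeta+L\beta/\pi)}{KH}\Big)^{2/3}.$$

If $L\beta\le\pi\zeta$, this is the rate of a network in which every client has full width. Using only the wide clients takes a factor of order $1/\pi$ more rounds.

**3) Scope.** The results concern Ladder rather than the original aggregation rule, for the reason given in Section II-B. Assumption 4 is not made in [1]. It is unnecessary for $p=1$, since levels can then be assigned by independent coins. This case covers the uniform error bound that [1] adopts for its algorithm design.

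The hard instances satisfy Assumption 3, but their gradients are not globally bounded. We do not claim optimality for small $N$ or $d$, or for errors above $\zeta^2$.

## VII. Related Work

Analyses of sub-model training typically retain a residual error. Zhou et al. [4] bound it through the reduction noise and a coverage index. Shulgin and Richtárik [5] characterize the bias of independent subnetwork training on quadratics. Deng et al. [6] prove convergence for an objective induced by the masks. For full-width clients, Karimireddy et al. [7] and Patel et al. [8] study variance reduction under client sampling. To our knowledge, no earlier work determines the minimax rate for a distribution of widths.

Ladder builds on two known estimators. Telescoping over accuracies is the multilevel Monte Carlo principle [9], which Hu et al. [10] applied to biased gradient oracles. Two-level versions appear in optimization with auxiliary information [11] and in prediction-powered training [12]. Telescoping over past iterates comes from SPIDER [13] and its nested form SNVRG [14], which already give the exponent $2/3$. Ladder couples the two hierarchies and extrapolates the coarse levels. This produces the sharp quantity $W_p$ under a fixed supply of wide clients.

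The lower bound uses the chain principle of Carmon et al. [16] and the smooth progress indicator of Arjevani et al. [17]. Peng et al. [18] hide each link behind dense weak signals to obtain finite-sum bounds under individual smoothness. We add links that are invisible below a prescribed width, and we divide the gap and heterogeneity budgets among the widths.

## VIII. Conclusion

We have replaced the average-error guarantee of Heroes by a bound that accounts for every available width. When capability is independent of data, Ladder converges without a floor. Below the level of data heterogeneity, its rate is optimal up to an absolute constant. The corresponding rate when capability and data are partly dependent remains open.
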